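# Stein's paradox for principal components and spherical designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** James-Stein shrinkage can improve the first principal component as the dimension grows, yet the unconstrained sample eigenvector is admissible in finite samples. We determine which constraints on the population eigenvector destroy this admissibility. Consider $n\ge2$ Gaussian observations in dimension $p\ge3$, with isotropic noise, one spike of arbitrary unknown size, and squared sine loss. The sample eigenvector is admissible if and only if the closure of the constraint set supports a weighted spherical 4-design. If the spike is bounded below, excluding any nonempty open set of directions makes it inadmissible. The latter result extends to principal subspaces and to noise of bounded condition number. In the single spike model we also show that a capped James-Stein eigenvector dominates, at every sample size and spike size, once the squared cosine between the spike and the shrinkage target exceeds a constant multiple of $1/p$. No estimator achieves a smaller order.

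## 1. Introduction

Stein's paradox is a statement about a fixed sample in a fixed dimension. The usual estimator of a Gaussian mean in $\mathbb R^p$ can be improved at every parameter value when $p\ge3$ (Stein 1956), and James and Stein (1961) gave a formula that does so. We ask when the same is true of principal component analysis (PCA).

Let $S$ be a $p\times p$ sample covariance matrix built from $n$ observations, with largest eigenvalue $\hat\lambda$ and corresponding unit eigenvector $h$. Shkolnik (2021), building on Goldberg, Papanicolaou and Shkolnik (2022), applied the James-Stein formula to $h$. We state his recipe with one addition, a cap $K>0$ on the estimated ratio of noise to signal. Write $m(\cdot)$ and $\mathrm{sd}(\cdot)$ for the mean and standard deviation of the entries of a vector, both with divisor $p$.

**Step 1.** For $\eta=\hat\lambda^{1/2}h$, compute
$$c=1-\frac{\hat\nu^2}{\mathrm{sd}^2(\eta)},\qquad \hat\nu^2=\frac1p\min\Big\{\frac{\operatorname{tr}S-\hat\lambda}{n-1},\ \frac{K\hat\lambda}{1+K}\Big\}.$$

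**Step 2.** Let $h^K$ be the vector with entries $m(\eta)+c\,(\eta_i-m(\eta))$, scaled to unit length.

Without the cap we write $h^{\rm JS}$. For $n\le p$ this is Shkolnik's single spike estimator. He proved that, as $p\to\infty$ with $n$ fixed and a spike of order $p$, it makes a smaller angle with the population eigenvector $b$ than $h$ does. His condition is that $b$ is not asymptotically orthogonal to $z=(1,\dots,1)^\top/\sqrt p$.

The method was developed further by Goldberg and Kercheval (2023), by Yoon and Jung (2025) for several spikes, and by Seong, Hong and Jung (2026) for proportional $n$ and $p$. These guarantees are asymptotic. Sun (2026) obtains improvements by a different correction, for a fixed covariance matrix and sufficiently large $n$. Work on structured eigenvectors gives limits, thresholds and rates (Johnstone and Lu 2009, Montanari and Richard 2016, Perry et al. 2018, Cai, Li and Ma 2021).

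There is an obstacle to an exact result. Anderson, Stein and Zaman (1985) proved that the first principal component is admissible when its direction is unconstrained. McCormack and Hoff (2022) discuss the failure of shrinkage on positively curved spaces more generally. Some knowledge of $b$ is therefore needed, and the question is how much.

We answer this for every constraint $b\in A$ in the Gaussian single spike model with $n\ge2$ and $p\ge3$. If the spike may be arbitrarily weak, $h$ is admissible exactly when some distribution on the closure of $A$ has the fourth moments of the uniform distribution on the sphere. This yields a critical dimension. If the entries of $b$ are known to satisfy $\mathrm{sd}(b)\le v\,|m(b)|$, then $h$ is inadmissible if and only if
$$p>v^2-1 .$$
If the spike is bounded below, $h$ is admissible exactly when $A$ is dense. We prove this second statement for principal subspaces and non-isotropic noise as well. Finally, we prove finite sample domination by $h^K$ and $h^{\rm JS}$ themselves, on cones around $z$.

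Section 2 describes the model and Section 3 states the theorems. Section 4 gives the main proofs, and Appendix A gives the remaining ones. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean or Frobenius inner product and norm, $[\cdot,\cdot]$ for the commutator, and $\bar A$ for the closure of $A$. Projections are orthogonal, and $N=np/2$.

## 2. A constrained spiked model

The following is in force throughout.

**Assumption 2.1.** *The columns of the $p\times n$ matrix $Y$ are independent centered Gaussian vectors with positive definite covariance $\Sigma$, and $S=YY^\top/n$.*

Most of our results concern one spike.

**Assumption 2.2.** *We have $n\ge2$, $p\ge3$ and*
$$\Sigma=\delta^2(I+\lambda\,bb^\top),\qquad b\in A,\quad\lambda\in\Lambda .$$
*Here $A=-A$ is a nonempty set of unit vectors and $\Lambda\subset(0,\infty)$ is nonempty. The noise level $\delta>0$ may be known or unknown.*

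More generally, let $1\le q<\min(n,p)$. Let $P$ and $H$ be the projections on the leading $q$ eigenvectors of $\Sigma$ and $S$. An estimator is a rank $q$ projection $\hat P$ computed from $Y$, possibly with randomization. It need not obey the constraint. Its risk is the expected sum of the squared sines of the principal angles,
$$R(\hat P)=\mathrm E\,\big(q-\operatorname{tr}(P\hat P)\big).$$
For $q=1$ we identify a unit vector $d$ with $dd^\top$, so $R(d)=1-\mathrm E\langle b,d\rangle^2$. An estimator is *inadmissible* if another has no larger risk throughout the model and smaller risk somewhere.

The first source of admissibility is the invariance argument of Anderson, Stein and Zaman (1985).

**Proposition 2.3.** *Suppose that, for some fixed $\delta,\lambda>0$, the model contains $\delta^2(I+\lambda P)$ for a dense set of rank $q$ projections $P$. Then $H$ is admissible.*

The second source needs far fewer directions.

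**Definition 2.4.** The set $A$ *carries a design* if some probability measure $\pi$ on $\bar A$ satisfies
$$\int\langle b,u\rangle^4\,\pi(db)=\frac{3|u|^4}{p(p+2)}\qquad\text{for all }u\in\mathbb R^p. \tag{1}$$

The uniform distribution satisfies (1). By averaging over $u$, condition (1) holds whenever its left side is constant on the unit sphere. After symmetrization, $\pi$ is a weighted version of the spherical 4-designs of Delsarte, Goethals and Seidel (1977).

**Proposition 2.5.** *Suppose Assumption 2.2 holds with $\inf\Lambda=0$. If $A$ carries a design, then $h$ is admissible.*

Degree four appears because the loss is quadratic in $b$, and so is the derivative of the likelihood at $\lambda=0$.

## 3. Stein's paradox for sample eigenvectors

### 3.1. The characterization

Our main theorem says that Propositions 2.3 and 2.5 account for every case of admissibility.

**Theorem 3.1.** *Suppose Assumption 2.2 holds.*

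*(i) If $\inf\Lambda=0$, then $h$ is admissible if and only if $A$ carries a design.*

*(ii) If $\inf\Lambda>0$, then $h$ is admissible if and only if $A$ is dense in the sphere.*

*When $h$ is inadmissible, some nonrandomized function of $S/\operatorname{tr}S$ has strictly smaller risk at every point of the model.*

The criterion does not involve $n$, and it can be evaluated for the constraints in common use.

**Corollary 3.2.** *Suppose Assumption 2.2 holds with $\inf\Lambda=0$.*

*(i) Let $Z$ project on a target subspace of dimension $1\le k<p$, and let $A=\{b:|Zb|^2\ge\theta\}$ with $0\le\theta\le1$. Then $h$ is inadmissible if and only if $\theta>k/(p+2)$.*

*(ii) If $A$ consists of the unit vectors with nonnegative entries and their negatives, then $h$ is inadmissible.*

*(iii) If $A$ consists of the unit vectors with at most $k$ nonzero entries, $1\le k\le p$, then $h$ is inadmissible if and only if $k<(p+2)/3$.*

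*(iv) If $A$ is the finite set of signed coordinate vectors and vectors $(\pm1,\dots,\pm1)^\top/\sqrt p$, then $h$ is admissible.*

Since $\langle b,z\rangle^2=m^2(b)/(m^2(b)+\mathrm{sd}^2(b))$, part (i) with $Z=zz^\top$ gives the critical dimension of Section 1. In part (iv), $h$ is admissible although it almost surely violates the constraint. This contrasts with closed convex constraints under squared error, where projection improves such an estimator (see Marchand and Strawderman 2004).

With an eigengap bounded below, we can allow several spikes and general noise. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$.

**Theorem 3.3.** *Let $1\le q<\min(n,p)$, $\gamma>0$ and $1\le M<\infty$, and let $\mathcal A$ be a nonempty set of rank $q$ projections. Consider all $\Sigma$ with*
$$P\in\mathcal A,\qquad \lambda_q\ge(1+\gamma)\lambda_{q+1},\qquad \lambda_{q+1}\le M\lambda_p .$$
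*Then $H$ is admissible if and only if $\mathcal A$ is dense among the rank $q$ projections. Otherwise some nonrandomized function of $S/\operatorname{tr}S$ has strictly smaller risk at every such $\Sigma$.*

### 3.2. The capped JS estimator

The proofs of Theorems 3.1 and 3.3 are not constructive, and they do not bound the size of the improvement. For cones around $z$, the recipe of Section 1 provides an explicit estimator.

**Theorem 3.4.** *Suppose Assumption 2.2 holds, $K>0$ and $p>8K^2+18K+11$. Then $R(h^K)<R(h)$, for all $n\ge2$ and all $\lambda,\delta>0$, whenever*
$$\langle b,z\rangle^2\ge\frac{4(K+2)}{p-2}. \tag{2}$$

For example, $K=1$ requires $p\ge38$ and $\langle b,z\rangle^2\ge12/(p-2)$. By Corollary 3.2(i), no estimator dominates for all $\lambda$ on the cone $\langle b,z\rangle^2\ge1/(p+2)$. So (2) has the optimal order for fixed $K$. Without the cap, the order is exactly $p^{-1/2}$.

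**Theorem 3.5.** *Suppose Assumption 2.2 holds.*

*(i) There is an absolute constant $C$ such that $R(h^{\rm JS})<R(h)$, for all $n,p,\lambda,\delta$, whenever $\langle b,z\rangle^2\ge C/\sqrt p$.*

*(ii) If $n$ is fixed, $\lambda=\sqrt p$ and $\langle b,z\rangle^2=o(p^{-1/2})$, then $R(h^{\rm JS})>R(h)$ for all large $p$.*

**Remark 3.6.** The cap costs nothing in the regime of Shkolnik (2021), where $n$ is fixed and $\lambda/p$ has a positive limit. Fix $\theta>0$ and take $K=\min\{\sqrt p/4,\ \theta(p-2)/4-2\}$. For large $p$, Theorem 3.4 covers the whole cone $\langle b,z\rangle^2\ge\theta$. By Proposition 4.2 of that paper, $(\operatorname{tr}S-\hat\lambda)/((n-1)\hat\lambda)$ has a limit that is almost surely below one. Since $K\to\infty$, we have $h^K=h^{\rm JS}$ with probability tending to one.

### 3.3. The geometry of the paradox

If no small rotation of $H$ lowers the risk everywhere, then $H$ is stationary for the Bayes risk of some prior. We show that such a prior, if it lives on matrices with an eigengap, must reach every subspace.

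Let $B=\lambda_p\Sigma^{-1}$. This matrix lies in the set $\mathcal B$ of positive semidefinite matrices with eigenvalues $\kappa_1\le\dots\le\kappa_p=1$ and $\kappa_q<\kappa_{q+1}$. Singular members of $\mathcal B$ represent infinite spikes. The projection $P=P(B)$ on the lowest $q$ eigenvectors is continuous on $\mathcal B$.

For $U\in SO(p)$ with columns $u_1,\dots,u_p$, put
$$H=\sum_{i\le q}u_iu_i^\top,\qquad \Pi=H+u_{q+1}u_{q+1}^\top,\qquad y=y(B,U)=\frac{\operatorname{tr}BH}{\operatorname{tr}B\Pi}\in[0,1].$$
We have $\operatorname{tr}B\Pi\ge\kappa_{q+1}>0$ and $u_{q+1}^\top Bu_{q+1}\le1$. Also $\operatorname{tr}BH\ge\operatorname{tr}BP$, with equality only for $H=P$. Hence
$$\min_Uy(B,U)=\frac{\operatorname{tr}BP}{1+\operatorname{tr}BP}<1,\quad\text{and every minimizer has }H=P. \tag{3}$$

**Proposition 3.7.** *Let $\mu$ be a finite nonzero measure with compact support $\mathcal K\subset\mathcal B$. Let $y_*$ be the minimum of $y$ on $\mathcal K\times SO(p)$, and let $y_*<y_1\le1$. Suppose that*
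$$\int(I-H)PH\;g(y)\,(\operatorname{tr}B\Pi)^{-N}\,\mu(dB)=0 \tag{4}$$
*for every $U$ and every continuous $g$ vanishing on $[y_1,1]$. Then every rank $q$ projection equals $P(B)$ for some $B\in\mathcal K$.*

## 4. Proofs of the main results

The argument has four parts.

1. Section 4.1 proves Proposition 3.7.
2. Section 4.2 perturbs the sample eigenspace and deduces Theorem 3.3.
3. Section 4.3 treats vanishing spikes and completes Theorem 3.1.
4. Section 4.4 proves Theorem 3.4 by conditioning on the sample eigenvalues.

We use two classical results. The first follows from the Hahn-Banach and Riesz theorems, applied to the open cone of positive functions. Its use to produce priors is standard in complete class theory (Wald 1950).

**Theorem (Separation).** *Let $\mathcal L$ be a linear space of continuous real functions on a compact metric space. Either $\mathcal L$ contains a strictly positive function, or some probability measure integrates every member of $\mathcal L$ to zero.*

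**Theorem (Rademacher).** *A Lipschitz function on a Riemannian manifold is differentiable almost everywhere, and its pointwise derivatives are its distributional derivatives.*

### 4.1. Proof of Proposition 3.7

We first show that there is $\varepsilon>0$ such that, for all $B\in\mathcal K$,
$$\big\langle(I-H)BH,\ (I-H)PH\big\rangle<0\qquad\text{if }0<|H-P|<\varepsilon . \tag{5}$$
Put $\Delta=(I-P)HP$. For $H$ near $P$, the equation $H^2=H$ gives $H=P+\Delta+\Delta^\top+O(|\Delta|^2)$. Since $B$ commutes with $P$,
$$(I-H)PH=-\Delta+O(|\Delta|^2),\qquad (I-H)BH=B\Delta-\Delta B+O(|\Delta|^2).$$
The inner product is thus at most $-(\kappa_{q+1}-\kappa_q)|\Delta|^2+O(|\Delta|^3)$. The gap is bounded below on $\mathcal K$, which proves (5).

By (3) and compactness, we may choose $y_2\in(y_*,y_1)$ so that $B\in\mathcal K$ and $y(B,U)<y_2$ imply $|H-P|<\varepsilon$. Define the Lipschitz function
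$$f(U)=\min_{B\in\mathcal K}y(B,U)$$
and the open set $\mathcal O=\{f<y_2\}$. Let $D_{ij}$ be the left invariant vector field on $SO(p)$ that rotates $u_i$ toward $u_j$. For $i\le q<j$,
$$D_{ij}\,y=\frac{2u_j^\top Bu_i}{\operatorname{tr}B\Pi}\times\begin{cases}1,&j=q+1,\\ 1-y,&j>q+1.\end{cases} \tag{6}$$

Fix $U\in\mathcal O$ at which $f$ is differentiable. Call $B\in\mathcal K$ *active* if $y(B,U)=f(U)$. For active $B$, the function $y(B,\cdot)-f$ has a minimum at $U$, so $D_{ij}y=D_{ij}f$ there. By (6), the matrix
$$E=(I-H)BH/\operatorname{tr}B\Pi$$
is the same for all active $B$.

Use $g(y)=(y_2-y)_+^{\,l}$ in (4), divide by the total mass, and let $l\to\infty$. Since $\mathcal K$ is the support of $\mu$, the normalized measures concentrate on the active set. A weak limit is a probability measure on that set under which $(I-H)PH$ has mean zero. Pairing with $E$ and using (5), we see that some active $B$ has $P=H$. This $B$ commutes with $H$, so $E=0$.

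It follows that $D_{ij}f=0$ almost everywhere on $\mathcal O$ for $i\le q<j$, and hence in the sense of distributions. Their commutators also annihilate $f$. Since $[D_{ij},D_{i'j}]=\pm D_{ii'}$ and $[D_{ij},D_{ij'}]=\pm D_{jj'}$, all derivatives of $f$ vanish on $\mathcal O$. So $f$ is locally constant there.

The nonempty set $\{f=y_*\}$ is therefore open and closed, and it equals $SO(p)$ by connectedness. For every $U$, some $B\in\mathcal K$ then has $y(B,U)=y_*$, and (3) gives $H=P(B)$. ∎

### 4.2. Perturbing the sample eigenspace

Let $X=S/\operatorname{tr}S$, with eigenvalues $\ell_1\ge\dots\ge\ell_p$, and let $Q$ be its law when $\Sigma=I$. The support of $Q$ consists of all positive semidefinite matrices of trace one and rank at most $n$. Integrating out $|Y|$ in polar coordinates shows that, under $\Sigma$, the $Q$-density of $X$ is
$$(\det B)^{n/2}(\operatorname{tr}BX)^{-N}. \tag{7}$$

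Let $\mathcal X$ be the relatively open part of the support on which $\ell_q>\ell_{q+1}>1/(2q+2)$. On this set $H=H(X)$ is continuous. Moreover $B\succeq\kappa_{q+1}(I-P)$ gives
$$\operatorname{tr}BX\ge\kappa_{q+1}/(2q+2),\qquad X\in\mathcal X . \tag{8}$$
This bound allows us to include infinite spikes.

Let $\mathcal V$ be the space of bounded measurable functions $\Omega(X)$ with skew-symmetric values that vanish off $\mathcal X$, with the supremum norm. Define the estimator $H^\Omega=e^{\Omega}He^{-\Omega}$. Then $H^\Omega-H=[\Omega,H]+O(\|\Omega\|^2)$ and
$$R(H)-R(H^\Omega)=(\det B)^{n/2}\int_{\mathcal X}\operatorname{tr}\big(P(H^\Omega-H)\big)(\operatorname{tr}BX)^{-N}\,dQ . \tag{9}$$

**Lemma 4.1.** *Let $\Phi$ be a bounded continuous function on $\mathcal X$ with symmetric matrix values. If $\int_{\mathcal X}\operatorname{tr}(\Phi[\Omega,H])\,dQ=0$ for all $\Omega\in\mathcal V$, then $(I-H)\Phi H=0$ everywhere on $\mathcal X$.*

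*Proof.* The integrand equals $\operatorname{tr}(\Omega[H,\Phi])$. The choice $\Omega=[H,\Phi]$ shows that $[H,\Phi]=0$ almost everywhere. Continuity gives the claim. ∎

We apply the lemma along the following curves. Given $U$, define $H,\Pi,y$ as in Section 3.3, put $y_0=q/(q+1)$, and let
$$X_s=\frac{\Pi+s(H-y_0\Pi)}{q+1},\qquad 0<s<\tfrac12 .$$
Since $n>q$, we have $X_s\in\mathcal X$. Also $H(X_s)=H$ and
$$\operatorname{tr}BX_s=\frac{\operatorname{tr}B\Pi}{q+1}\,\big(1+s(y-y_0)\big). \tag{10}$$

*Proof of Theorem 3.3.* If $\mathcal A$ is dense, apply Proposition 2.3 with $\lambda=\gamma$. Suppose it is not. Let $\mathcal K_0$ be the closure of the set of matrices $B$ in the model. On $\mathcal K_0$ we have $\kappa_{q+1}\ge1/M$ and $\kappa_q\le\kappa_{q+1}/(1+\gamma)$. So $\mathcal K_0$ is a compact subset of $\mathcal B$ on which $P\in\bar{\mathcal A}$. By (8), the functions
$$L_\Omega(B)=\int_{\mathcal X}\operatorname{tr}(P[\Omega,H])\,(\operatorname{tr}BX)^{-N}dQ,\qquad\Omega\in\mathcal V,$$
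are continuous on $\mathcal K_0$.

Suppose none of them is strictly positive. Then some probability measure $\mu$ on $\mathcal K_0$ annihilates them all. Apply Lemma 4.1 to $\Phi(X)=\int P\,(\operatorname{tr}BX)^{-N}d\mu$. By (10),
$$\int(I-H)PH\,\big(1+s(y-y_0)\big)^{-N}(\operatorname{tr}B\Pi)^{-N}d\mu=0$$
for all $U$ and $0<s<1/2$. Every coefficient of the binomial series is nonzero, so (4) holds for all polynomials $g$. By the Weierstrass theorem it holds for all continuous $g$. Proposition 3.7 now shows that $\mathcal A$ is dense, a contradiction.

Hence some $L_\Omega$ has a positive minimum. For the perturbation $\epsilon\Omega$, the integral in (9) is $\epsilon L_\Omega(B)+O(\epsilon^2)$, uniformly on $\mathcal K_0$ by (8). It is positive throughout $\mathcal K_0$ for small $\epsilon>0$. ∎

Theorem 3.1(ii) follows from Proposition 2.3 and from Theorem 3.3 with $q=M=1$ and $\gamma=\inf\Lambda$.

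### 4.3. Vanishing spikes

We now prove Theorem 3.1(i). In view of Proposition 2.5, assume that $A$ carries no design. We construct an estimator that improves on $h$ for all $\lambda>0$.

Here $q=1$, $P=bb^\top$ and $B=I-\tau bb^\top$, where $\tau=\lambda/(1+\lambda)$. Write
$$(1-\tau b^\top Xb)^{-N}=1+\tau\,\omega(\tau,b,X),\qquad \omega(0,b,X)=N\,b^\top Xb .$$
By (8), $\omega$ is bounded and continuous on $[0,1]\times\bar A\times\mathcal X$. Define
$$T(\Omega)=\int(H^\Omega-H)\,dQ,\qquad T_1(\Omega)=\int[\Omega,H]\,dQ,$$
$$F_\Omega(\tau,b)=\int_{\mathcal X}b^\top[\Omega,H]b\;\omega(\tau,b,X)\,dQ .$$
Uniformly in $\tau$ and $b$, the integral in (9) equals
$$b^\top T(\Omega)\,b+\tau\big(F_\Omega(\tau,b)+O(\|\Omega\|^2)\big). \tag{11}$$
We will make the first term exactly zero and the second positive.

**Lemma 4.2.** *Some $\Omega\in\mathcal V$ has $T_1(\Omega)=0$ and $F_\Omega>0$ on $[0,1]\times\bar A$.*

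*Proof.* Suppose not. By separation, a probability measure $\mu$ on $[0,1]\times\bar A$ annihilates $F_\Omega$ for all $\Omega\in\ker T_1$. The functional $\Omega\mapsto\int F_\Omega\,d\mu$ therefore equals $-\operatorname{tr}(C\,T_1(\Omega))$ for some symmetric matrix $C$. Lemma 4.1 applies to
$$\Phi(X)=C+\int bb^\top\omega(\tau,b,X)\,d\mu$$
and gives, for all $U$,
$$(I-H)\,\Phi(X_s)\,H=0,\qquad 0<s<\tfrac12 . \tag{12}$$
Write $u=u_1$, $v=u_2$, $b_u=\langle b,u\rangle$ and $b_v=\langle b,v\rangle$. Since $\operatorname{tr}B\Pi\ge1$,
$$\big|y-\tfrac12\big|=\frac{\tau\,|b_v^2-b_u^2|}{2\operatorname{tr}B\Pi}\le\frac\tau2 .$$
So we may expand (12) in powers of $s$ under the integral, using (10).

*The terms of order at least two.* The matrix $C$ and the mass at $\tau=0$ contribute only to orders zero and one. Hence
$$\int_{\tau>0}(I-H)PH\,\big(y-\tfrac12\big)^j(\operatorname{tr}B\Pi)^{-N}\,\frac{d\mu}{\tau}=0,\qquad j\ge2 .$$
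As $(y-\frac12)^2/\tau$ is bounded, the Weierstrass theorem lets us replace $(y-\frac12)^j$ by any continuous $g(y)$ that vanishes near $\frac12$.

Suppose $\mu(\tau>\tau_0)>0$ for some $\tau_0\in(0,1)$, and put $y_1=(1-\tau_0)/(2-\tau_0)<\frac12$. By (3), $\min_Uy=(1-\tau)/(2-\tau)$, which is below $y_1$ exactly when $\tau>\tau_0$. So only $\tau>\tau_0$ contributes when $g$ vanishes on $[y_1,1]$. Proposition 3.7 thus applies to the image of $\tau^{-1}1_{\{\tau>\tau_0\}}\mu$ under $(\tau,b)\mapsto B$. It shows that $\bar A$ is the whole sphere. Then $A$ carries a design, a contradiction. Hence $\mu$ is concentrated on $\tau=0$.

*The term of order one.* Since $X_s=\Pi/2+s(uu^\top-vv^\top)/4$, equation (12) now gives
$$\int(b-b_uu)\,b_u\,(b_u^2-b_v^2)\,d\mu=0$$
for all orthonormal $u,v$. Summing over $v$ in an orthonormal basis of $u^\perp$ yields
$$\int(b-b_uu)\,(p\,b_u^3-b_u)\,d\mu=0 .$$
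Thus $\int(p\,b_u^4-2b_u^2)\,d\mu$ has zero gradient on the unit sphere, and is constant there. With $V=\int bb^\top d\mu$, homogeneity gives
$$p\int b_u^4\,d\mu=2|u|^2\,u^\top Vu+c_1|u|^4,\qquad u\in\mathbb R^p, \tag{13}$$
for a constant $c_1$. Taking the Laplacian in $u$, we find
$$12p\;u^\top Vu=(4p+16)\,u^\top Vu+c_2|u|^2 .$$
Because $p\ne2$, the matrix $V$ is scalar. By (13), $\int b_u^4\,d\mu$ is constant on the sphere. So $A$ carries a design, which is again a contradiction. ∎

The map $T_1$ is onto the traceless symmetric matrices. Indeed, suppose such a matrix $C$ is orthogonal to its range. Lemma 4.1 with $\Phi\equiv C$ shows that every unit vector is an eigenvector of $C$, so $C=0$. Choose a finite-dimensional subspace $\mathcal V_0\subset\mathcal V$ on which $T_1$ is a bijection onto these matrices.

Take $\Omega$ from Lemma 4.2. The map $(\epsilon,\Omega')\mapsto T(\epsilon\Omega+\Omega')$ on $\mathbb R\times\mathcal V_0$ is smooth, has traceless symmetric values, and vanishes at the origin. Its partial derivatives there are $T_1(\Omega)=0$ and the invertible map $T_1|_{\mathcal V_0}$. The implicit function theorem gives $\Omega'_\epsilon=O(\epsilon^2)$ with
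$$T(\epsilon\Omega+\Omega'_\epsilon)=0 .$$
For this perturbation, (11) equals $\tau\,(\epsilon F_\Omega(\tau,b)+O(\epsilon^2))$. One small $\epsilon>0$ makes this positive for all $\tau\in(0,1)$ and $b\in\bar A$. This proves Theorem 3.1. ∎

### 4.4. The risk of the capped estimator

Choose signs so that $a=\langle b,z\rangle\ge0$ and $\rho=\langle b,h\rangle\ge0$. In this section $u=1-\rho^2$ is a scalar, and
$$t=\langle h,z\rangle,\qquad r=\frac{1-\ell_1}{(n-1)\ell_1},\qquad x=\min\Big\{\frac r{1-r},\,K\Big\}.$$
Almost surely $0<r<1$ and $|t|<1$. The case $K=\infty$ gives $h^{\rm JS}$.

*The gain.* With $r_K=x/(1+x)$, Step 1 gives $c=1-r_K/(1-t^2)$. The vector in Step 2 is proportional to
$$tz+c(h-tz)=(1-r_K)\,h+\frac{r_K\,t}{1-t^2}\,(z-th).$$
Hence $h^K=h\cos\phi+v\sin\phi$, where
$$v=\frac{z-th}{\sqrt{1-t^2}},\qquad \tan\phi=\frac{xt}{\sqrt{1-t^2}} .$$
Let $\rho'=\langle b,v\rangle=(a-\rho t)/\sqrt{1-t^2}$. The reduction in loss is
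$$\Gamma=\langle b,h^K\rangle^2-\rho^2=2\rho\rho'\sin\phi\cos\phi+(\rho'^2-\rho^2)\sin^2\phi . \tag{14}$$
Put $\alpha=x^2-1$ and $w=w(t)=1/(1+\alpha t^2)$. Dropping the term in $\rho'^2$ gives
$$\Gamma\ge x\,w\,\big(2\rho at-(2+x)\rho^2t^2\big). \tag{15}$$

*The conditional law of $h$.* Under $Q$ we can write $X=U\operatorname{diag}(\ell)U^\top$, with $U$ Haar distributed on $O(p)$ and independent of $\ell$. Given the first column $h$, the coordinates of $b$ in the other columns are $\sqrt u\,(\zeta_2,\dots,\zeta_p)$, with $\zeta$ uniform on the unit sphere. Therefore
$$1-\tau b^\top Xb=(1-\tau\ell_1)(1+ku),\qquad k=\frac{\tau\,(\ell_1-\sum_{j\ge2}\ell_j\zeta_j^2)}{1-\tau\ell_1}.$$
By (7), the law of $h$ given $\ell$ under $\Sigma$ is a mixture of laws on the sphere with densities proportional to
$$(1+ku)^{-N},\qquad 0\le k\le\frac{\ell_1}{1-\ell_1}=\frac1{(n-1)r}. \tag{16}$$
It suffices to prove $\mathrm E\,\Gamma>0$ under each law (16), with $r$ and $x$ fixed.

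Under such a law, $u$ has density proportional to
$$u^{(p-3)/2}(1-u)^{-1/2}(1+ku)^{-N}. \tag{17}$$
Moreover,
$$t=\bar t+\psi,\qquad \bar t=\rho a,\qquad\psi=\sqrt{u(1-a^2)}\;\xi, \tag{18}$$
where $\xi$ is independent of $u$ and is a coordinate of a uniform unit vector in $\mathbb R^{p-1}$. Write $\mathrm E_u$ for expectation over $\xi$. For $a>0$, set
$$w_0=\mathrm E_u\,w,\qquad w_1=\mathrm E_u(tw)/\bar t .$$
The next two lemmas are proved in Appendix A.

**Lemma 4.3.** *Let $a>0$, $p\ge6$ and $4\alpha\le p-2$. Then*

*(i) $\mathrm E_u(t\psi w)\le2u\,w_1/(p-2)$;*

*(ii) $u\,w_1$ is positive and increasing in $u\in(0,1)$.*

**Lemma 4.4.** *Let $x$ be any number with $0<x\le r/(1-r)$ and $p>8x^2+18x+11$. Under each law (16),*
$$J:=\frac{\mathrm E(\rho^4/u)}{\mathrm E\rho^2}<\frac3{2x}.$$

*Proof of Theorem 3.4.* Both lemmas apply because $x\le K$. We have $\mathrm E_u(t^2w)=\bar t^{\,2}w_1+\mathrm E_u(t\psi w)$. So (15), Lemma 4.3(i) and (2) give
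$$\frac{\mathrm E_u\Gamma}{x}\ \ge\ a^2\rho^2w_1\Big(2u-x\rho^2-\frac{2(2+x)\,u}{(p-2)a^2}\Big)\ \ge\ a^2\,(uw_1)\,\rho^2\Big(\frac32-\frac{x\rho^2}{u}\Big).$$
The last bracket changes sign once as $u$ increases, from negative to positive. Let $c_0>0$ be the value of $uw_1$ at that point. By Lemma 4.3(ii), replacing $uw_1$ by $c_0$ can only lower the right side. Lemma 4.4 then gives
$$\mathrm E\,\Gamma\ \ge\ x\,a^2c_0\,\big(\tfrac32-xJ\big)\,\mathrm E\rho^2>0 .\qquad ∎$$

## Appendix A. Auxiliary proofs

The loss is bounded, so every risk function is continuous in $\Sigma$. An inequality between risks therefore extends to limits of the permitted directions. Also, the laws of $Y$ are mutually absolutely continuous. To prove admissibility, it is thus enough to show that a competitor with no larger risk equals $H$ almost surely under one Gaussian law.

*Proof of Proposition 2.3.* Such a competitor has no larger Bayes risk for the uniform prior on $P$. Work in an eigenbasis of $S$. The posterior density is proportional to $\exp(\sum_io_iP_{ii})$, where the $o_i$ are the eigenvalues of $S$ times a positive constant.

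Sign changes of the basis show that the posterior mean $\bar P$ is diagonal. Symmetrizing in coordinates $i$ and $j$ expresses $\bar P_{ii}-\bar P_{jj}$ as a positively weighted integral of
$$(P_{ii}-P_{jj})\big(e^{o_iP_{ii}+o_jP_{jj}}-e^{o_iP_{jj}+o_jP_{ii}}\big).$$
This integral is positive when $o_i>o_j$. So $H$ is almost surely the unique maximizer of $\operatorname{tr}(\bar P\hat P)$, and the competitor equals $H$. ∎

*Proof of Proposition 2.5.* Polarizing (1) gives, for unit $d$ and symmetric $W$,
$$\int\langle b,d\rangle^2\,b^\top Wb\;d\pi=\frac{\operatorname{tr}W+2\,d^\top Wd}{p(p+2)} .$$
In particular $\int\langle b,d\rangle^2d\pi=1/p$. Let the estimator $d$ have no larger risk than $h$. Fix $\delta$, put $W=YY^\top/(2\delta^2)$, and let $\mathrm E_0$ refer to $\Sigma=\delta^2I$. The function
$$G(\tau)=\mathrm E_0\int\big(\langle b,d\rangle^2-\langle b,h\rangle^2\big)\,e^{\tau b^\top Wb}\,d\pi$$
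is a positive multiple of the $\pi$-average of $R(h)-R(d)$ at $\lambda=\tau/(1-\tau)$. So $G\ge0$ along a sequence $\tau\downarrow0$. It is smooth near zero and $G(0)=0$. Therefore
$$0\le G'(0)=\frac{2\,\mathrm E_0\,(d^\top Wd-h^\top Wh)}{p(p+2)} .$$
Almost surely, $\pm h$ are the only maximizers of the quadratic form. Hence $d=\pm h$ almost surely. ∎

*Proof of Corollary 3.2.* (i) Put $V=|Zb|^2$. Under any design, $\mathrm EV=k/p$ and $\mathrm EV^2=k(k+2)/(p(p+2))$. Hence
$$\mathrm E\,(V-\theta)(1-V)=\Big(1-\frac kp\Big)\Big(\frac k{p+2}-\theta\Big),$$
and a design on $A$ forces $\theta\le k/(p+2)$.

Conversely, give $V$ the law on $\{k/(p+2),1\}$ with mean $k/p$. Its second moment is the one above, because $(V-k/(p+2))(1-V)=0$. Given $V$, let $Zb$ and $(I-Z)b$ have independent uniform directions. Then $\mathrm E(\langle b,u\rangle^4\mid V)$ is the same quadratic polynomial in $V$ as under the uniform law. So (1) holds.

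(ii) Here $\langle b,z\rangle^2\ge1/p>1/(p+2)$, so $A$ carries no design by (i).

(iii) and (iv). Condition (1) implies $\mathrm E\sum_ib_i^4=3/(p+2)$. The converse holds for laws invariant under signed permutations. For such a law, this equation and $|b|=1$ determine $\mathrm Eb_1^4$ and $\mathrm Eb_1^2b_2^2$, and the moments with an odd exponent vanish. In (iii), the range of $\sum_ib_i^4$ is $[1/k,1]$, so a design exists exactly when $1/k\le3/(p+2)$. In (iv), its values are $1/p$ and $1$, and $3/(p+2)$ lies between them. ∎

*Proof of Lemma 4.3(i).* The density of $\xi$ is proportional to $(1-\xi^2)^{(p-4)/2}$. Integration by parts gives, for smooth $F$,
$$\mathrm E_u\,\psi F(t)=\frac{u}{p-2}\,\mathrm E_u\big[(1-a^2)(1-\xi^2)F'(t)\big]. \tag{19}$$
By the Cauchy-Schwarz inequality, $t^2\le a^2+(1-a^2)\xi^2$. Hence
$$(1-a^2)(1-\xi^2)\le1-t^2\le1/w .$$
Also $(tw)'=(1-\alpha t^2)w^2\le2w^2$. So (19) gives $\mathrm E_u(t\psi w)\le2uw_0/(p-2)$. When $\alpha>0$ we have $(tw)'\le w^2$, and the factor $2$ can be omitted.

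Now $w_1=w_0+\mathrm E_u(\psi w)/\bar t$. If $\alpha\le0$, then $w$ is nondecreasing in $|t|$. Pairing $\xi$ with $-\xi$ shows that $w_1\ge w_0$.

If $\alpha>0$, the same pairing gives $\mathrm E_u[(1-\xi^2)\psi w^2]\le0$. Since $w\le1$, it follows that $\mathrm E_u[(1-\xi^2)tw^2]\le\bar tw_0$. Using (19) with $w'=-2\alpha tw^2$, we get
$$w_1\ge\Big(1-\frac{2\alpha}{p-2}\Big)w_0\ge\frac{w_0}2 .$$
The claim follows in both cases. ∎

Part (ii) plays the role of the radial monotonicity conditions used in Euclidean shrinkage by Brandwein and Strawderman (1991).

*Proof of Lemma 4.3(ii).* For $a=1$ we have $uw_1=u/(u+x^2(1-u))$, and the claim is clear. Let $a<1$. Write $\xi=\varrho\,\xi_4$, where $\varrho$ is the length of the first four coordinates of the uniform vector. Then $\xi_4$ is independent of $\varrho$ and has the semicircle law on $[-1,1]$.

It suffices to prove the claim for each fixed $\varrho$, with $w_0,w_1$ now conditional on $\varrho$. Then $\psi$ is semicircular with variance $\sigma^2=u\nu/4$, where $\nu=(1-a^2)\varrho^2\in(0,1-a^2]$. We have $w_1>0$, because $tw$ is odd and positive for $t>0$, and the law of $t$ is symmetric and unimodal about $\bar t>0$.

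Let $\tilde t$ be an independent copy of $t$. The semicircle law satisfies the Schwinger-Dyson identity
$$\mathrm E\,\psi F(t)=\sigma^2\,\mathrm E\,\frac{F(t)-F(\tilde t)}{t-\tilde t}.$$
For powers of $\psi$ this is the Catalan recursion, and it extends to $C^1$ functions by approximation. Taking $F=w$ and $F=tw$ gives
$$\mathrm E(\psi w)=-2\alpha\sigma^2\,\bar t\,w_0w_1,\qquad \mathrm E(t\psi w)=\sigma^2\big(w_0^2-\alpha\bar t^{\,2}w_1^2\big).$$
Put $g=\sigma^2w_1$. The first equation says $w_1=(1-2\alpha g)w_0$, so $1-2\alpha g>0$. The second, together with $w(1+\alpha t^2)=1$, gives
$$1=w_0+\alpha\bar t^{\,2}w_1+\alpha\sigma^2\big(w_0^2-\alpha\bar t^{\,2}w_1^2\big).$$
Let $G=g(1-\alpha g)$, so that $1-4\alpha G=(1-2\alpha g)^2$. Multiplying by $\sigma^2$ and eliminating $w_0$ yields
$$\sigma^2=\frac{G}{1-4\alpha G}+\alpha\bar t^{\,2}G .$$
Since $\bar t^{\,2}=a^2(1-u)$, this reads
$$u\Big(\frac\nu4+\alpha a^2G\Big)=G\Big(\frac1{1-4\alpha G}+\alpha a^2\Big).$$

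The coefficient of $u$ cannot vanish. If it did, then $G\ne0$ and the right side would equal $Ga^2\big((a^2+\nu)^{-1}+\alpha\big)$. This is nonzero because $a^2+\nu\le1$ and $\alpha>-1$.

Thus $g$ determines $u$. As a function of $u$, $g$ is continuous, injective and positive, and it tends to zero as $u\downarrow0$. It is therefore increasing, and so is $uw_1=4g/\nu$. ∎

*Proof of Lemma 4.4.* The function $u^{(p-3)/2}(1-u)^{3/2}(1+ku)^{1-N}$ vanishes at $0$ and $1$. Integrating its derivative and using (17), we obtain
$$(p-3)\,\mathrm E(\rho^4/u)=3\,\mathrm E\rho^2+3k\,\mathrm E(\rho^2u)+\big((n-1)p+1\big)k\,\mathrm E\rho^4 .$$
Put $J_0=\mathrm E\rho^4/\mathrm E\rho^2$. The bound on $k$ in (16) gives
$$(p-3)J\le3+\frac{3+(p-2)J_0}{r}.$$
Jensen's inequality, for the law weighted by $\rho^2$, gives $J\ge J_0/(1-J_0)$. Equivalently, $J_0\le J/(1+J)$. Also $1/r\le(1+x)/x$. Substituting both bounds and multiplying by $x^2(1+J)$ yields
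$$(p-3)(xJ)^2-(p+1+7x)(xJ)-3x-6x^2\le0 .$$
As a quadratic in $xJ$, the left side is convex and negative at zero. At $3/2$ it equals $\frac34(p-11-18x-8x^2)>0$. Hence $xJ<3/2$. ∎

*Proof of Theorem 3.5.* (i) By enlarging $C$, we may assume that $p$ exceeds any fixed constant, since the hypothesis is otherwise void. Put $K_0=\sqrt p/4$ and work under a law (16), with $x=r/(1-r)$. If $x\le K_0$, the proof of Theorem 3.4 gives $\mathrm E\,\Gamma>0$ whenever $a^2\ge2/\sqrt p$.

Suppose $x>K_0$. Lemma 4.4, applied with $K_0$ in place of $x$, gives $\mathrm E\rho^2\le J<6/\sqrt p$. Since $z$ lies in the span of $h$ and $v$, we have $\rho^2+\rho'^2\ge a^2$. Also
$$(\rho\cos\phi+\rho'\sin\phi)^2\ge\tfrac12\rho'^2\sin^2\phi-\rho^2\cos^2\phi .$$
Together these give $\Gamma\ge\frac12a^2\sin^2\phi-2\rho^2$.

The density (16) is nondecreasing in $\rho$, so $\rho$ is stochastically at least as large as under the uniform law. Markov's inequality gives $\Pr(u<1/4)\le8/\sqrt p$. By the normal limit for coordinates of a uniform vector, the event
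$$\rho\ge\frac1{2\sqrt p},\qquad u\ge\frac14,\qquad\xi\ge\frac1{\sqrt p}$$
has probability at least $1/20$ once $p$ exceeds an absolute constant. On this event (18) gives $t\ge1/(2\sqrt p)$. Then $x^2t^2\ge1/64$ and $\sin^2\phi\ge1/65$. Hence
$$\mathrm E\,\Gamma\ge\frac{a^2}{2600}-\frac{12}{\sqrt p},$$
which is positive for large enough $C$.

(ii) By (14), $\Gamma\le\rho|\rho'|+\rho'^2-\rho^2\sin^2\phi$. Considering the cases $t^2\le\frac12$ and $t^2>\frac12$ shows that $\rho'^2\le4a^2+4t^2$. By (18), $\mathrm Et^2\le a^2+1/(p-1)$. So $\mathrm E\rho'^2=o(p^{-1/2})$.

Take $\delta=1$. Then $Y^\top Y=(1+\lambda)gg^\top+W$, where $g$ is standard Gaussian in $\mathbb R^n$ and $W$ is an independent standard Wishart matrix with $p-1$ degrees of freedom. If $e$ is the leading unit eigenvector of $Y^\top Y$, then
$$\rho^2=\frac{(1+\lambda)\langle g,e\rangle^2}{n\hat\lambda}\le\frac{(1+\lambda)|g|^2}{W_{11}} .$$
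Hence $\mathrm E\rho^2=O(p^{-1/2})$ and $\mathrm E\,\rho|\rho'|=o(p^{-1/2})$.

Jointly with $g$, the matrix $(Y^\top Y-pI)/\sqrt p$ converges in law to $gg^\top$ plus an independent nondegenerate Gaussian symmetric matrix. Almost surely, the limit has simple eigenvalues and its leading eigenvector is not orthogonal to $g$. So $\sqrt p\,\rho^2$ and $x/\sqrt p$ converge jointly to positive finite limits. By (18), $\sqrt p\,t$ converges to an independent standard normal variable.

Since $\sin^2\phi=x^2t^2/(1-t^2+x^2t^2)$, Fatou's lemma gives $\liminf\sqrt p\;\mathrm E(\rho^2\sin^2\phi)>0$. Therefore $\mathrm E\,\Gamma<0$ for large $p$. ∎
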